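# Learning with Confidence and Bounded Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian learner can compress any sequence of observations into one vector that reproduces their effect on every prior. We determine how far this extends within Richardson's theory of learner's confidence. We consider all smooth learners that reach Jeffrey's rule at full confidence and are invariant under sufficient statistics. Such a learner has summaries of bounded dimension if and only if it is power-mean pooling with one particular scale of confidence, or a single exceptional learner that acts by Lorentz boosts. Exactly four of these learners optimize a loss. On sufficiently many worlds, every other learner needs at least $T$ real numbers to summarize $T$ observations. An analytic one needs $(n-n_0)T$ numbers on $n$ worlds, for a constant $n_0$, while a verbatim transcript takes $nT$. The same list describes the learners that a Bayesian filter with finitely many hypotheses can implement. If observations may concern different variables, the list is empty.

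## 1 Introduction

How much of what you have been told must you remember? To carry on from your present beliefs, the posterior is enough. But you may later reconsider your prior, or pass your evidence to someone whose prior you do not know. You then need a record that reproduces the effect of the evidence on *any* prior.

For a Bayesian, that record is the likelihood. Richardson [2025] places Bayesian updating within a broad family of learners that take each observation with a degree of *confidence*. His Proposition 7(d) shows that, for Boltzmann (equivalently, Bayesian) learners, a whole sequence of observations acts like a single one. He notes that these learners have no recency bias and cannot express Jeffrey's rule. He then asks whether Bayesian updates on a larger belief space can capture every learner, or whether some natural learners are provably out of reach.

We take Jeffrey's rule as the test case. At first, compression seems easy to keep.

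**Example 1 (Linear pooling).** We hold a distribution $p$ on $n$ worlds, and a source reports the distribution $\pi$. With confidence $\alpha$, we adopt $(1-\alpha)p+\alpha\pi$. Recent reports count for more, and $\alpha=1$ gives Jeffrey's rule. Yet any sequence of these updates has the form $p\mapsto(1-\sum_i v_i)p+v$, so $n$ numbers summarize it. □

One might expect that only the path from $p$ to $\pi$ matters. In fact, the way confidence is measured along the path can decide the question.

**Example 2 (One path, three scales).** Let $C=\sum_i\sqrt{p_i\pi_i}$, and learn by natural gradient descent on one of the losses
$$1-C,\qquad 1-C^2,\qquad -\log C .$$
All three learners follow the same curve from $p$ to $\pi$. For each of the first two, a single matrix summarizes any number of observations. For the third, $T$ observations require at least $(n-2)T$ numbers. Writing down every report and its confidence takes only $nT$. □

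The third behavior is the typical one.

**Example 3 (Divergences).** Let the loss be any analytic $f$-divergence with $f''>0$. Summaries of bounded size exist for squared Hellinger distance and for the two directions of relative entropy. Every other choice, including $\chi^2$, Jensen–Shannon, and the sum of the two relative entropies, requires at least $(n-2)T$ numbers. □

The classical model for such results is the Pitman–Koopman–Darmois theorem, by which bounded sufficient statistics force an exponential family [Koopman, 1936]. It concerns likelihoods, whose effects commute. Commutativity is also assumed in Chauvin's [2021] characterization of relabeled Bayesians, and in a recent counterpart of the theorem for online natural gradient [arXiv:2612.28764]. None of our learners commute. Jenkinson Alvarez [2026] proves lower bounds on the continuous state of particular learners, such as ridge regression. The flows in Example 3 have been studied for their convergence [Carrillo et al., 2024] and their dependence on normalizing constants [Crucinio, 2025]. We know of no earlier memory classification for them. The idea of detecting finite memory through a Lie algebra comes from nonlinear filtering [Brockett, 1981; Hazewinkel et al., 1983].

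**Contributions.** Section 2 defines the learners by three axioms, which prescribe neither a loss nor a path. Section 3 finds all such learners with bounded memory and proves lower bounds for the rest. Section 4 answers Richardson's question for these learners and finite hypothesis spaces. Proofs are in Appendix A.

## 2 A Formal Model of Evidence and Memory

Let $W$ be a set of $n\ge2$ worlds, and let $\Delta_W$ be the set of strictly positive distributions on $W$. Beliefs $p$ and observations $\pi$ both lie in $\Delta_W$. Operations on vectors are coordinatewise, and $s:=\log(p/\pi)$ throughout.

### 2.1 Jeffrey Learners

We use Richardson's additive confidence $t\ge0$ and his vector field representation. For each $W$ and $\pi$, the update $\mathit{Lrn}^t_\pi$ is the time-$t$ flow of a vector field $X_\pi$ on $\Delta_W$, which we write as
$$\dot p_i=p_i\,\psi_i(p,\pi),\qquad \sum_i p_i\,\psi_i(p,\pi)=0. \tag{1}$$
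We call $\mathit{Lrn}$ a *Jeffrey learner* if it satisfies three axioms.

**Full confidence.** A completely trusted report is adopted.

**[J1]** The flow exists for all $t\ge0$, and $\mathit{Lrn}^t_\pi(p)\to\pi$ as $t\to\infty$.

**Invariance.** Detail on which we and the source already agree should not matter. A *splitting* is a map $K:\Delta_W\to\Delta_{W'}$ with $(Kp)_j=\theta_j\,p_{\kappa(j)}$, where $\kappa:W'\to W$ is onto and the weights $\theta_j>0$ sum to one on each fiber. Relabelings are splittings. This is the invariance that singles out the Fisher metric [Chentsov, 1982].

**[J2]** $\mathit{Lrn}^t_{K\pi}(Kp)=K\,\mathit{Lrn}^t_\pi(p)$ for every splitting $K$.

**Regularity.** Nothing singular should happen as a world becomes negligible to both parties. Regard $\psi_i$ as a function of $(\pi,s)$, and let $\Omega_W$ be the part of the manifold $\{\sum_i\pi_i=\sum_i\pi_ie^{s_i}=1\}$ where $\pi\ge0$.

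**[J3]** Each $\psi_i$ extends smoothly to a neighborhood of $\Omega_W$.

The learner is *analytic* if these extensions are real-analytic. Following Richardson, it is *optimizing* if each $X_\pi$ is the negative Fisher gradient of a loss. Equivalently, the form $\sum_i\psi_i\,dp_i$ is exact on $\Delta_W$.

**Proposition 1.** *If $f$ is analytic on $(0,\infty)$ and $f''>0$, the optimizing learner for the loss $\sum_i\pi_if(p_i/\pi_i)$ is an analytic Jeffrey learner.*

### 2.2 Summaries

A *history* of length $T$ is a sequence $h=((\pi^1,t_1),\dots,(\pi^T,t_T))$ of observations with finite confidences. Its effect is the map
$$\mathit{Lrn}_h=\mathit{Lrn}^{t_T}_{\pi^T}\circ\dots\circ\mathit{Lrn}^{t_1}_{\pi^1}.$$

**Definition 1.** A *summary* is a continuous map $S$ from histories of length $T$ to some $\mathbb R^d$, such that $S(h)=S(h')$ implies $\mathit{Lrn}_h=\mathit{Lrn}_{h'}$. The least possible $d$ is the *memory* $\operatorname{mem}(n,T)$. □

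The history itself shows that $\operatorname{mem}(n,T)\le nT$. We do not require summaries to be computable online, or decoding to be continuous.

## 3 The Memory Dichotomy

### 3.1 Learners That Compress

Let $C_\lambda(p,\pi)=\sum_ip_i^\lambda\pi_i^{1-\lambda}$. For real $\lambda\ne0$, define $\mathrm{Pool}_\lambda$ by the posterior
$$p_t\ \propto\ \big(e^{-t}p^\lambda+(1-e^{-t})\,C_\lambda(p,\pi)\,\pi^\lambda\big)^{1/\lambda}.$$
Define $\mathrm{Pool}_0$ by $p_t\propto p^{\,e^{-t}}\pi^{1-e^{-t}}$, and the *Hellinger learner* $\mathrm{Hel}$ by
$$p_t\ \propto\ \Big(\sqrt p+\big(\sinh t+(\cosh t-1)\,C_{1/2}(p,\pi)\big)\sqrt\pi\Big)^2 .$$

Pooling by power means is well known [Amari, 2007; Koliander et al., 2022]. What matters here is the factor $C_\lambda$, which fixes the scale of confidence. In the coordinates $\sqrt p$, $\mathrm{Pool}_{1/2}$ is a rank-one case of Oja's [1982] flow. In the same coordinates, $\mathrm{Hel}$ has the vector field of the spherical Kuramoto model, which is known to generate Möbius transformations [Lipton et al., 2021].

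These learners have a common form. Put $k_\lambda(u)=(e^{-\lambda u}-1)/\lambda$ and $k_0(u)=-u$, and consider
$$\psi_i(p,\pi)=a(p,\pi)\Big(k_\lambda(s_i)-\sum_jp_jk_\lambda(s_j)\Big). \tag{2}$$
The *exponent* $\lambda$ determines the path. The *speed* $a$ determines how confidence is measured along it.

**Proposition 2.** *$\mathrm{Pool}_\lambda$ has exponent $\lambda$ and speed $C_\lambda$. $\mathrm{Hel}$ has exponent $\frac12$ and speed $1$. All are analytic Jeffrey learners with $\operatorname{mem}(n,T)\le(n+1)^2$.*

Call a learner *listed* if it is $\mathrm{Hel}$ or some $\mathrm{Pool}_\lambda$, after multiplying confidence by a positive constant.

### 3.2 Learners That Cannot

**Theorem 3.** *For every Jeffrey learner that is not listed, there is an $n_0$ such that*
$$\operatorname{mem}(n,T)\ge T\qquad\text{for all } n>n_0 \text{ and all } T.$$
*If the learner is analytic, then for the same $n$ and $T$,*
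$$(n-n_0)\,T\ \le\ \operatorname{mem}(n,T)\ \le\ nT .$$

Thus memory is either bounded or linear in $T$. In the analytic case, the fraction of the transcript that an unlisted learner can discard tends to zero as $n$ grows.

The proof examines a learner through *test worlds*, which are too improbable to influence the others. Add to $W$ a world $0$ with $\pi_0=0$ and $s_0=u$, and let $\Psi(u;p,\pi)$ be the value of $\psi_0$ there. Beliefs about $W$ and the test world then evolve together under the fields
$$Y_{\pi,b}=X_\pi+\Psi(u-b;p,\pi)\,\partial_u\qquad\text{on }\Delta_W\times\mathbb R,$$
where $b\in\mathbb R$ encodes what the source says about the test world. Let $\mathfrak m_W$ be the smallest vector space of fields that contains $\partial_u$ and is closed under brackets with every $Y_{\pi,b}$. Theorem 3 follows immediately from the next two results.

**Proposition 4.** *If $\mathfrak m_W$ is finite-dimensional for every $W$, the learner is listed.*

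**Proposition 5.** *If $\mathfrak m_W$ is infinite-dimensional, the bounds of Theorem 3 hold with $n_0=|W|$.*

For Proposition 4, we first force the form (2), and then show that each path admits at most two scales of confidence. For the stronger bound in Proposition 5, we show that each test world separately records one number per observation.

### 3.3 Optimizing Learners

**Theorem 6.** *(a) Up to the unit of confidence, exactly four optimizing Jeffrey learners have memory bounded in $T$ for every $n$:*

| Learner | Loss |
|---|---|
| $\mathrm{Pool}_0$ | $\mathrm{KL}(p\Vert\pi)$ |
| $\mathrm{Pool}_1$ | $\mathrm{KL}(\pi\Vert p)$ |
| $\mathrm{Hel}$ | $4(1-C_{1/2})$ |
| $\mathrm{Pool}_{1/2}$ | $2(1-C_{1/2}^2)$ |

*(b) Every learner of Proposition 1, other than rescalings of the first three above, has $\operatorname{mem}(n,T)\ge(n-2)T$. So does the learner with loss $-\log C_{1/2}$.*

## 4 Jeffrey and Bayes

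A single shift between positive distributions can always be represented as conditioning on a larger space [Diaconis and Zabell, 1982]. A whole Jeffrey learner cannot be represented by fixed likelihoods, because its updates do not commute. Indeed, $\pi$ is the only rest point of $X_\pi$, so a commuting flow would fix $\pi$ and could not carry it to another report. We therefore allow the Bayesian considerably more.

**Definition 2.** A *Bayesian filter* on a finite hypothesis set $H$ assigns to each $(\pi,t)$ a nonnegative $H\times H$ matrix $\Lambda(\pi,t)$ with nonzero columns, depending continuously on $(\pi,t)$. It *captures* $\mathit{Lrn}$ on $W$ if there are maps $\mathrm{enc}$ and $\mathrm{dec}$ such that, for every prior and history,
$$\mathit{Lrn}_h(p)=\mathrm{dec}\big(\Lambda(\pi^T,t_T)\cdots\Lambda(\pi^1,t_1)\,\mathrm{enc}(p)\big).$$
Here $\mathrm{enc}(p)$ is a distribution on $H$, and the argument of $\mathrm{dec}$ is normalized to be one. □

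Each step is an application of Bayes' rule followed by a Markov transition between hypotheses. The encoder and decoder are arbitrary.

**Corollary 7.** *A Jeffrey learner is captured by a Bayesian filter on every $W$ if and only if it is listed. In that case $n+1$ hypotheses suffice.*

So far, every report has been a distribution on all of $W$. Jeffrey's rule also accepts a distribution $\pi$ for a variable $\kappa:W\to V$, which we take to be onto, with $|V|\ge2$. Each Jeffrey learner has an *extension* to these observations: update the marginal of $\kappa$ by $\mathit{Lrn}^t_\pi$, and keep the conditionals given $\kappa$. Memory and capture are defined as before.

**Theorem 8.** *The extension of every Jeffrey learner has $\operatorname{mem}(n,T)\ge T$ for all sufficiently large $n$ and all $T$. For listed learners, $n\ge3$ suffices. On that many worlds, no Bayesian filter captures the extension.*

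## 5 Conclusion

The compression enjoyed by Boltzmann learners is compatible with recency bias and with posteriors that converge to a reported distribution. Among Jeffrey learners, however, it survives only in one family and one exceptional case. It disappears once reports concern different variables.

Our answer to Richardson's question is limited to finite hypothesis spaces. Some restriction is necessary, since a filter with one hypothesis per belief state and deterministic transitions can imitate any learner. We have not determined whether the stronger bound in Theorem 3 needs analyticity, or whether the memory in Theorem 6(b) is exactly $nT$.

## A Proofs of Main Results

### A.1 The Examples

**Proof of Proposition 1.** The Fisher gradient gives
$$\dot s_i=\psi_i=-f'(e^{s_i})+\sum_j\pi_je^{s_j}f'(e^{s_j}).$$
This is analytic and unchanged by splitting. Since $f'$ increases, $\max_i s_i$ cannot increase and $\min_i s_i$ cannot decrease. Each trajectory therefore stays in a compact set, so it exists for all $t\ge0$ and accumulates only at critical points of the loss. By strict convexity, the only critical point is $\pi$. ∎

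**Proof of Proposition 2.** We give a Bayesian filter for each learner. The product of its matrices is then a summary with at most $(n+1)^2$ entries.

For $\mathrm{Pool}_\lambda$ with $\lambda\neq0$, take $\mathrm{enc}(p)\propto p^\lambda$ and $\mathrm{dec}(\mu)\propto\mu^{1/\lambda}$. The matrix $R=\pi^\lambda(\pi^{1-\lambda})^{\mathsf T}$ is idempotent, so
$$\Lambda=e^{t(R-I)}=e^{-t}I+(1-e^{-t})R$$
is a nonnegative semigroup that produces the stated posterior.

For $\mathrm{Pool}_0$, add a hypothesis $*$, and take
$$\mathrm{enc}(p)\propto(-\log p,1),\qquad \Lambda=\begin{pmatrix}e^{-t}I&-(1-e^{-t})\log\pi\\0&1\end{pmatrix},\qquad \mathrm{dec}(\mu)_i\propto e^{-\mu_i/\mu_*}.$$

For $\mathrm{Hel}$, take
$$\mathrm{enc}(p)\propto(\sqrt p,1),\qquad \Lambda=\exp\left[t\begin{pmatrix}0&\sqrt\pi\\ \sqrt\pi^{\,\mathsf T}&0\end{pmatrix}\right],\qquad \mathrm{dec}(\mu)_i=(\mu_i/\mu_*)^2 .$$
This $\Lambda$ is a Lorentz boost, so it preserves the cone $\sum_i\mu_i^2=\mu_*^2$. Decomposing $\sqrt p$ along and orthogonally to $\sqrt\pi$ gives the stated posterior.

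Differentiating at $t=0$ gives (2) with the stated speeds. Since $C_\lambda=\sum_i\pi_ie^{\lambda s_i}$, axioms J2 and J3 and analyticity follow. The formulas for $p_t$ give J1. ∎

### A.2 Test Worlds

In terms of $\psi$, axiom J2 says that $\psi_j(K\pi,s\circ\kappa)=\psi_{\kappa(j)}(\pi,s)$. By continuity this holds on all of $\Omega_W$, and also when some weights $\theta_j$ vanish.

**Lemma 9.** *Deleting a world $\zeta$ with $\pi_\zeta=0$ does not change $\psi_i$ for $i\ne\zeta$. Moreover, $\psi_i(p,\pi)=\Psi(s_i;p,\pi)$.*

*Proof.* Let $F_m(u_1,\dots,u_m)$ be the value of $\psi_i$ when $\zeta$ is replaced by $m$ worlds of mass zero with these log-ratios. By J2, each $F_m$ is symmetric, and
$$F_3(u,u,v)=F_2(u,v)=F_3(u,v,v),\qquad F_1(u)=F_3(u,u,u).$$
Let $c$ be the common value of the partial derivatives of $F_3$ at $(v,v,v)$. Differentiating the first identity in $u$ at $u=v$ gives $2c=c$. Hence $F_1$ is constant. We may therefore set $s_\zeta=s_i$, so that $\zeta$ arises by splitting $i$ with weights $(1,0)$. This proves the first claim. The same splitting, evaluated at the new world, proves the second. ∎

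Now add a finite set $Z$ of worlds. For $\varepsilon>0$, write beliefs and observations on $W\sqcup Z$ as
$$P\propto(p,\varepsilon e^{u}),\qquad \Pi\propto(\pi,\varepsilon e^{b}),\qquad u,b\in\mathbb R^Z .$$
Let $\bar\psi=\sum_{j\in W}p_j\psi_j(P,\Pi)$. Equation (1) becomes
$$\dot p_i=p_i\big(\psi_i(P,\Pi)-\bar\psi\big),\qquad \dot u_\zeta=\psi_\zeta(P,\Pi)-\bar\psi.$$
The pair $(\Pi,\log(P/\Pi))$ extends smoothly to $\varepsilon=0$, where it equals $((\pi,0),(s,u-b))$. By J3 and Lemma 9, the system is smooth in $\varepsilon$ up to $\varepsilon=0$, where it reads
$$\dot p=X_\pi(p),\qquad \dot u_\zeta=\Psi(u_\zeta-b_\zeta;p,\pi)\quad(\zeta\in Z). \tag{3}$$

Call a family of smooth functions $g(p,\pi)$, one for each $W$, *invariant* if $g(Kp,K\pi)=g(p,\pi)$ for all splittings. For fixed $u$, the function $\Psi$ and its $u$-derivatives are invariant. The next argument follows Chentsov's.

**Lemma 10.** *If $g$ is invariant, then $g(\pi,\pi)$ is independent of $\pi$ and $W$, and the differential of $g(\cdot,\pi)$ vanishes at $\pi$.*

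*Proof.* The product $\pi\otimes\pi'$ is a splitting of both factors, which gives the first claim. For uniform $\pi$, the differential is a permutation-invariant linear functional on vectors with sum zero, so it vanishes. Every rational $\pi$ splits into a uniform distribution. The chain rule and continuity finish the proof. ∎

### A.3 The Classification

Every member of $\mathfrak m_W$ has the form $f(p,u)\partial_u$, and we identify it with $f$. With primes denoting $u$-derivatives,
$$[f,g]=fg'-gf',\qquad [Y_{\pi,0},f]=X_\pi f+[\Psi(\cdot\,;p,\pi),f]. \tag{4}$$
In particular, $\Psi'(\cdot\,;\cdot,\pi)\in\mathfrak m_W$ for every $\pi$. Angle brackets denote linear span.

**Lemma 11.** *Suppose $\mathfrak m=\mathfrak m_W$ is finite-dimensional. For each $p\in\Delta_W$ there is a $\lambda$ such that $\Psi(\cdot\,;p,\pi)\in\langle1,k_\lambda\rangle$ for all $\pi$.*

*Proof.* **Step 1: the fibers have dimension at most three.** Translations in $u$ fix $\partial_u$ and permute the $Y_{\pi,b}$, so they preserve $\mathfrak m$. Being finite-dimensional, $\mathfrak m$ is then closed under $f\mapsto f'$. The fields that normalize $\mathfrak m$ form a Lie algebra containing $\partial_u$ and every $Y_{\pi,b}$, and hence containing $\mathfrak m$. So $\mathfrak m$ is a Lie algebra.

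Let $\mathfrak m(p)=\{f(p,\cdot):f\in\mathfrak m\}$, and let $d$ be its dimension. We recall Lie's argument that $d\le3$. Since $\mathfrak m(p)$ is closed under differentiation, it is the solution space of a constant-coefficient equation of order $d$. The orders of vanishing at $0$ of its nonzero members are thus exactly $0,\dots,d-1$. The bracket of members with distinct orders $i,j$ has order $i+j-1$. Hence $2d-4\le d-1$.

If $d=3$, brackets realize all three orders. The algebra is then three-dimensional and perfect, hence simple. If $d=2$, it is $\langle1,k_\lambda\rangle$ for some $\lambda$.

**Step 2: dimension three does not occur.** Suppose the open set $O=\{p:\dim\mathfrak m(p)=3\}$ is nonempty. There are finitely many ideals $J\subset\mathfrak m$ with a three-dimensional simple quotient, since all of them contain the radical. For each, let $O_J$ be the closed set of $p$ such that $f(p,\cdot)=0$ for all $f\in J$. At such a $p$, the nonzero surjection $\mathfrak m/J\to\mathfrak m(p)$ is an isomorphism. Thus $O$ is the disjoint union of the $O_J$. By connectedness, $\Delta_W=O_J$ for a single $J$, which must be zero.

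So $\mathfrak m\to\mathfrak m(p)$ is an isomorphism for every $p$. It commutes with differentiation in $u$. All the $\mathfrak m(p)$ therefore solve the same differential equation, and equal one algebra $\mathfrak a$.

For a tangent vector $\xi$ at $p$, the map $f(p,\cdot)\mapsto\xi f$ is a derivation of $\mathfrak a$ that kills $1$. Derivations of a simple algebra are inner, and only constants commute with $1$. Hence there is a number $\omega(\xi)$ with
$$\xi f=\omega(\xi)\,f'(p,\cdot)\qquad\text{for all }f\in\mathfrak m. \tag{5}$$

By Lemma 10, $\Psi_*(u):=\Psi(u;\pi,\pi)$ does not depend on $\pi$. Suppose $\Psi_*''\equiv0$. Then $\Psi''(\cdot\,;\cdot,\pi)\in\mathfrak m$ vanishes at $p=\pi$, and hence everywhere. By (4), every member of $\mathfrak m$ is then affine in $u$, contrary to $d=3$.

So $\Psi_*''\not\equiv0$. Apply (5) at $p=\pi$ to $f=\Psi'(\cdot\,;\cdot,\pi)$. The left side vanishes by Lemma 10, so $\omega(\xi)=0$. As $\pi$ was arbitrary, no member of $\mathfrak m$ depends on $p$. By (4), the difference $\Psi(\cdot\,;p,\pi)-\Psi_*$ commutes with all of $\mathfrak a$. It is constant because it commutes with $1$, and zero because it commutes with a nonconstant function.

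Now (1) gives $\sum_i\pi_ie^{s_i}\Psi_*(s_i)=0$ whenever $\sum_i\pi_i(e^{s_i}-1)=0$. Letting $s$ take just two values $u>0>v$, we get
$$\frac{\Psi_*(u)}{1-e^{-u}}=\frac{\Psi_*(v)}{1-e^{-v}} .$$
So $\Psi_*$ is a multiple of $1-e^{-u}$. Then $\mathfrak m\subseteq\langle1,e^{-u}\rangle$, a contradiction.

**Step 3: the remaining cases.** If $\dim\mathfrak m(p)=1$, every $\Psi'(\cdot\,;p,\pi)$ is constant, and $\lambda=0$ works.

Otherwise $\mathfrak m(p)=\langle1,k_\lambda\rangle$. Nearby fibers also have dimension two, by Step 2. Their exponent varies continuously, since it equals $-f''/f'$ for a suitable $f\in\mathfrak m$. It takes finitely many values, since $-\lambda$ is an eigenvalue of $f\mapsto f'$ on $\mathfrak m$. So it is locally constant, and $X_\pi f(p,\cdot)\in\mathfrak m(p)$ for all $f\in\mathfrak m$.

By (4), $g=\Psi(\cdot\,;p,\pi)$ therefore normalizes $\mathfrak m(p)$. Since $g'\in\mathfrak m(p)$, modulo $\mathfrak m(p)$ we have $g=cu$ if $\lambda\ne0$, and $g=cu^2$ if $\lambda=0$. The respective brackets $[u,k_\lambda]=ue^{-\lambda u}-k_\lambda$ and $[u^2,u]=-u^2$ lie outside $\mathfrak m(p)$. Hence $c=0$. ∎

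The speed will be determined by the following lemma. The polynomial form of $E$ in its proof is familiar from the theory of quasi-exactly solvable operators [Kamran and Olver, 1990]. We derive it directly.

**Lemma 12.** *Let $I$ be an open interval. Let $A\in C^\infty(I\times I)$ be nonzero off the diagonal and equal to a constant $a_0$ on it. Define*
$$(D_zf)(x)=A(x,z)\big(f(x)+(z-x)f'(x)\big).$$
*Suppose a finite-dimensional space $E\subset C^\infty(I)$ contains $1$ and $x$ and is preserved by every $D_z$. Then either every $A(\cdot,z)$ is affine, or $a_0\ne0$ and*
$$A(x,z)=a_0\sqrt{Q(x)/Q(z)}$$
*for a polynomial $Q$ of degree at most two that is positive on $I$.*

*Proof.* Let $\dim E=m+1$. Since $A(\cdot,z)=D_z1\in E$, we may assume $m\ge2$. Fix $z\in I$.

**Orders of vanishing.** For $w\ne z$, the Cayley–Hamilton theorem for $D_w$ gives a linear differential equation, regular away from $w$, that every member of $E$ satisfies. As $w$ is arbitrary, a member vanishing to infinite order at $z$ is zero. So exactly $m+1$ orders of vanishing occur at $z$. Since $D_w$ lowers a positive order by exactly one, they are $0,\dots,m$.

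If $f$ has leading term $(x-z)^j$, then $D_zf=a_0(1-j)(x-z)^j+O(|x-z|^{j+1})$. If $a_0=0$, a member $f$ of order $m$ would thus have $D_zf=0$. This is impossible, because $f+(z-x)f'$ has order $m$. So $a_0\ne0$, and we rescale to $a_0=1$. Then $A>0$ everywhere.

**A polynomial coordinate.** The operator $D_z$ is triangular with respect to order of vanishing, with distinct eigenvalues $1-j$. It has an eigenfunction $f_j\in E$ of each order $j$. Take $f_1=x-z$ and $f_0(z)=1$. The function $f_0$ has no zeros, since it solves a first-order linear equation that is regular away from $z$.

Put $\tau=(x-z)/f_0$ and $V=A(x,z)(z-x)\frac{d}{dx}$. The rule $D_z(gf)=(Vg)f+gD_zf$ gives $V\tau=-\tau$. Together with $\tau'(z)=1$, this shows that $\tau'$ never vanishes. The ratio $f_j/(f_0\tau^j)$ is continuous and is killed by $V$ away from $z$, so it is constant. Therefore
$$E=\{f_0\,P(\tau):P\text{ a polynomial of degree at most }m\}.$$
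In particular, $1=f_0\,q(\tau)$ for a polynomial $q$ with $q(0)=1$.

**The degree of $q$.** Repeat the construction at $w\ne z$. It gives functions $g_j=g_0\tilde\tau^{\,j}\in E$ of order $j$ at $w$, with
$$g_1=x-w=f_0\cdot\big(\tau-(w-z)q(\tau)\big).$$
The orders force $g_m=c\,f_0\,(\tau-\tau(w))^m$ and $g_{m-1}=f_0\,(\tau-\tau(w))^{m-1}L(\tau)$, with $c\neq0$ and $\deg L\le1$. Since $g_1g_m^{m-2}=g_{m-1}^{m-1}$, we obtain the polynomial identity
$$\tau-(w-z)\,q(\tau)=c^{2-m}\,(\tau-\tau(w))\,L(\tau)^{m-1}. \tag{6}$$

A multiple root of the left side is a root of the nonzero polynomial $q-\tau q'$. It also determines $w$, through $(w-z)q'=1$. So we can choose $w$ with no multiple root. Then either $L$ is constant or $m=2$. Hence $q=1+q_1\tau+q_2\tau^2$, and $q_2\ne0$ only if $m=2$.

**The form of $A$.** We now have $1=f_0+q_1(x-z)+q_2f_0\tau^2$. Applying $D_z$ gives $A(\cdot,z)=f_0-q_2f_0\tau^2$. Consequently
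$$A(x,z)^2=\big(1-q_1(x-z)\big)^2-4q_2(x-z)^2 .$$
Thus $A(\cdot,z)^2$ is a polynomial of degree at most two, for every $z$.

Suppose some $A(\cdot,z_0)=\sqrt Q$ is not affine. Then $\sqrt Q$ is not rational, and $q_2\ne0$ at $z_0$. So $m=2$ and $E=\langle1,x,\sqrt Q\rangle$. Write $A(\cdot,z)=\ell_z+c_z\sqrt Q$ with $\ell_z$ affine. Its square is a nonzero polynomial, so exactly one of $\ell_z$ and $c_z$ is zero. Both depend continuously on $z$, so $\ell_z=0$ throughout $I$. Finally, $A(z,z)=1$ determines $c_z$. ∎

**Lemma 13.** *Suppose a Jeffrey learner has the form (2) with an invariant speed $a$, and put $a_0=a(\pi,\pi)$. If $\mathfrak m_W$ is finite-dimensional, then for all $p\ne\pi$ in $\Delta_W$,*
$$a(p,\pi)=a_0\,C_\lambda(p,\pi)\qquad\text{or}\qquad a(p,\pi)=a_0 .$$
*If $|W|=2$ and the first equality fails, then $\lambda=\frac12$.*

*Proof.* We restrict attention to a curve $\gamma$ with $\gamma(0)=\pi$ and $\gamma(1)=p$. For $\lambda\ne0$, let $I$ be the interval on which $y(x)=(1-x)\pi^\lambda+xp^\lambda$ is positive, and put
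$$N(x)=\Big(\sum_iy_i(x)^{1/\lambda}\Big)^{\lambda},\qquad \gamma(x)=\big(y(x)/N(x)\big)^{1/\lambda}.$$
For $\lambda=0$, take $I=\mathbb R$, $N\equiv1$ and $\gamma(x)\propto\pi^{1-x}p^x$. In both cases $\gamma$ is an embedding, and $N(0)=N(1)=1$. Set
$$A(x,z)=a(\gamma(x),\gamma(z))\,N(x)/N(z).$$

For $\lambda\neq0$, we have $y(z)=y(x)+(z-x)y'$ and $N'=\sum_i\gamma_i^{1-\lambda}y_i'$. These give the following two facts, which are immediate when $\lambda=0$. First, by (2), $X_{\gamma(z)}$ is tangent to the curve and acts on it by $\dot x=A(x,z)(z-x)$. Second,
$$\sum_i\gamma_i(x)^{1-\lambda}\gamma_i(z)^\lambda=\frac{N(x)+(z-x)N'(x)}{N(z)}. \tag{7}$$
By J1, $A$ is nonzero off the diagonal.

For $f\in C^\infty(I)$, let $\hat f=f(x)e^{-\lambda u}/N(x)$, viewed as a field on $\gamma(I)\times\mathbb R$. At the pair $(\gamma(x),\gamma(z))$, we have $\Psi=a\cdot\big(k_\lambda(u)-\sum_j\gamma_j(x)k_\lambda(s_j)\big)$. So $[\Psi,\hat f]$ is $a\hat f$ times the left side of (7). By (4),
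$$[Y_{\gamma(z),0},\hat f]=\frac{e^{-\lambda u}A}{N}\left[(z-x)\Big(f'-\frac{N'}{N}f\Big)+\Big(1+(z-x)\frac{N'}{N}\Big)f\right]=\widehat{D_zf}.$$

Let $E_0$ consist of those $f$ for which $\hat f$ is the restriction of a member of $\mathfrak m_W$. It is finite-dimensional and preserved by every $D_z$. It contains every $A(\cdot,z)$, because $-\Psi'=ae^{-\lambda u}$. For affine $\ell$ we have $D_z\ell=\ell(z)A(\cdot,z)$. So Lemma 12 applies to $E=E_0+\langle1,x\rangle$. Moreover, Lemma 10 gives
$$\partial_xA(x,z)\big|_{x=z}=a_0N'(z)/N(z). \tag{8}$$

If $A(\cdot,0)$ is affine, then (8) and (7) give
$$a(p,\pi)=A(1,0)=a_0\big(1+N'(0)\big)=a_0\,C_\lambda(p,\pi).$$
Otherwise, (8) gives $N'/N=Q'/(2Q)$. Then $N^2$ is a multiple of $Q$, and $a(p,\pi)=a_0$.

Finally, suppose $|W|=2$ and the first equality fails. Then $\lambda\notin\{0,1\}$, since $C_0=C_1=1$. Also, $N^2$ is a polynomial of degree at most two. The segment $y(I)$ joins the two coordinate axes, so by homogeneity $(y_1^{1/\lambda}+y_2^{1/\lambda})^{2\lambda}$ is a quadratic form on the positive quadrant. Thus $(1+r^{1/\lambda})^{2\lambda}$ is a polynomial of degree at most two in $r>0$.

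For $\lambda<0$, this function is bounded and nonconstant, which is impossible. For $\lambda>0$, it is $1+(2\lambda+o(1))\,r^{1/\lambda}$ as $r\to0$, so $1/\lambda\in\{1,2\}$. Hence $\lambda=\frac12$. ∎

**Proof of Proposition 4.** Take any two pairs $(p,\pi)$ and $(p',\pi')$, on possibly different sets of worlds. They split into $(p\otimes p',\pi\otimes p')$ and $(p\otimes p',p\otimes\pi')$, which share a prior. By Lemma 11, their functions $\Psi$ lie in a common space $\langle1,k_\lambda\rangle$. Distinct spaces of this kind share only constants, so one $\lambda$ serves for all pairs.

By Lemma 9 and (1), the learner has the form (2), with the invariant speed $a=-\Psi'(0;p,\pi)$. Lemma 13 now applies to every $W$, and $a_0\ne0$ by J1. If $\lambda\in\{0,1\}$, its two alternatives coincide, and $a=a_0C_\lambda$.

Otherwise, Jensen's inequality gives $C_\lambda(p,\pi)\ne1$ for $p\ne\pi$. The two alternatives then divide the off-diagonal pairs into disjoint, relatively closed sets. For $|W|\ge3$ the off-diagonal pairs form a connected set, so one alternative holds throughout. Pairs on two worlds can be split into any $W$, so it is the same alternative for every $W$. Thus either $a=a_0C_\lambda$ everywhere, or $a=a_0$ everywhere and $\lambda=\frac12$.

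The linearization of (2) at $\pi$ is $-a_0$ times the identity. If $a_0<0$, then $\pi$ repels, contrary to J1. So $a_0>0$, and the learner is listed by Proposition 2. ∎

### A.4 The Lower Bounds

The next lemma applies equally to the extensions of Section 4. Part (b) is Krener's [1974] argument, applied to several priors at once.

**Lemma 14.** *(a) Suppose that, for some priors $p^1,\dots,p^r$, the map $h\mapsto(\mathit{Lrn}_h(p^1),\dots,\mathit{Lrn}_h(p^r))$ has rank at least $\rho$ at a history of length $T$ with positive confidences. Then $\operatorname{mem}(n,T)\ge\rho$.*

*(b) If the learner's vector fields on $n$ worlds generate a Lie algebra of dimension at least $T$, then $\operatorname{mem}(n,T)\ge T$.*

*Proof.* (a) The map is injective on some $\rho$-dimensional disc of histories, so every summary is too. By invariance of domain, that disc has no continuous injection into $\mathbb R^d$ for $d<\rho$.

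(b) Take $T$ independent members of the Lie algebra. Their independence is witnessed at finitely many priors $\mathbf p=(p^1,\dots,p^r)$. Let all fields act diagonally on $\Delta_W^r$. The chosen ones are then pointwise independent on a neighborhood $O$ of $\mathbf p$.

Suppose that, for some $j<T$ fixed observations, the endpoint map embeds an open set of positive confidence vectors as a $j$-dimensional submanifold of $O$. For $j=0$, this submanifold is $\{\mathbf p\}$. If every field of the learner were tangent to it everywhere, all their brackets would be too, which is impossible as $j<T$. So some field fails to be tangent at some point. Appending that observation with a small positive confidence gives rank $j+1$, and hence a local embedding into $O$. By induction we reach rank $T$, and (a) applies. ∎

**Proof of Proposition 5.** Fix $n>|W|$, and let $Z$ consist of $n-|W|$ test worlds.

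**Smooth learners.** Let $\mathfrak g$ be the Lie algebra generated by the $Y_{\pi,b}$. It is invariant under translations in $u$. If it were finite-dimensional, it would be closed under brackets with $\partial_u$, and we would have $\mathfrak m_W\subseteq\mathbb R\partial_u+\mathfrak g$. So $\mathfrak g$ is infinite-dimensional.

Choose $T$ independent iterated brackets of its generators. Form the same brackets of the fields (3), giving all test worlds the same $b$. These project onto the chosen brackets, so they are independent. Independence is witnessed by a nonzero determinant of point evaluations, so it persists for small $\varepsilon>0$. Lemma 14(b) now applies.

**Analytic learners.** Consider one test world, and a sequence of steps $(\pi^j,b_j,t_j)$. Let $G_j$ be the composite of the first $j$ local flows $\exp(t_iY_{\pi^i,b_i})$. Let $U_j=G_j^*\partial_u$ be the pullback of $\partial_u$, with $U_0=\partial_u$. Changing $b_j$ conjugates the $j$th flow by a translation in $u$. Therefore
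$$(DG_T)^{-1}\,\frac{\partial G_T}{\partial b_j}=U_j-U_{j-1}. \tag{9}$$
We claim that $U_0,\dots,U_T$ can be made linearly independent over $\mathbb R$.

Fix an open ball $B$ with compact closure in $\Delta_W\times\mathbb R$, and a smaller concentric ball $B'$. Call a sequence of $L$ steps *short* if every $(\pi^j,b_j)$ lies in $B$ and $0<t_j<\delta_L$. Here the decreasing constants $\delta_L$ are chosen so that every $G_j$ is defined on $B$ and maps $B'$ into $B$. The $U_j$ are analytic in the point and the parameters. In particular, a linear relation among them on an open subset of $B$ holds on all of $B$.

If the claim fails, there is a largest $\rho\ge0$ such that some short sequence of length $\rho$ has independent $U_0,\dots,U_\rho$. This independence is witnessed by an analytic determinant. It therefore holds on a dense open set of short sequences of length $\rho$.

Now consider short sequences of length $\rho+L$. On $B'$, the fields $U_j,U_{j+1},\dots$ are the pullbacks under $G_j$ of the fields $U_0,U_1,\dots$ of the sequence that begins at step $j+1$. Hence any $\rho+2$ consecutive fields are dependent. For a dense open set of sequences, any $\rho+1$ consecutive fields are independent. For those sequences, induction gives
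$$U_{\rho+L}\in\langle U_0,\dots,U_\rho\rangle .$$
By continuity, this holds whenever $U_0,\dots,U_\rho$ are independent.

Fix such a choice of the first $\rho$ steps, and vary the last $L$. On $G_\rho(B')$, the pullback of $\partial_u$ through the last $L$ steps stays in a fixed space of dimension $\rho+1$. Differentiate in their confidences, and let those confidences tend to zero. This shows that the space contains every bracket
$$[Y_{\pi^1,b_1},[\dots,[Y_{\pi^i,b_i},\partial_u]\dots]],\qquad 0\le i\le L,$$
with parameters in $B$. By analyticity it contains them for all parameters, and restriction to $G_\rho(B')$ loses no dimension. As $L$ is arbitrary, $\dim\mathfrak m_W\le\rho+1$. This contradiction proves the claim.

Choose a short sequence with independent $U_0,\dots,U_T$, and finitely many points $(p^l,u^l)$ that witness the independence of the $T$ fields in (9). Run (3) from these points, starting every test world at $u^l$, and with $b_{j,\zeta}=b_j$ for all $\zeta$.

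Each test world's trajectory depends only on its own parameters among the $b_{j,\zeta}$. The Jacobian of the endpoints with respect to these parameters is therefore block diagonal, with $|Z|$ blocks of rank $T$. Solutions depend smoothly on $\varepsilon$, so the rank is still $|Z|T$ for small $\varepsilon>0$. Lemma 14(a) gives $\operatorname{mem}(n,T)\ge(n-|W|)T$. ∎

### A.5 The Consequences

**Proof of Theorem 6.** (a) By Proposition 2 and Theorem 3, we need only decide which listed learners are optimizing. For the four in the table, (2) shows that $\sum_i\psi_i\,dp_i$ is minus the differential of the stated loss. For $\mathrm{Pool}_\lambda$ with $\lambda\notin\{0,\frac12,1\}$,
$$\sum_i\psi_i\,dp_i=\frac{C_\lambda\,dC_{1-\lambda}}{\lambda(1-\lambda)} .$$
This form is closed only if $dC_\lambda\wedge dC_{1-\lambda}=0$ on the simplex. That requires the vectors $\mathbf 1$, $e^{(\lambda-1)s}$ and $e^{-\lambda s}$ to be dependent. But the three exponents are distinct, and a nontrivial combination of three real exponentials has at most two zeros. So the vectors are independent whenever $s$ takes three values.

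(b) Let $|W|=2$. By Proposition 5, it suffices to show that $\mathfrak m_W$ is infinite-dimensional. Suppose it is not.

For an $f$-divergence, $\Psi'(u;p,\pi)=-e^uf''(e^u)$. Lemma 11 then gives $f''(r)=a_0r^{-1-\lambda}$, so the learner has the form (2) with constant speed. By Lemma 13, $\lambda\in\{0,1,\frac12\}$. These are the three excluded learners.

The loss $-\log C_{1/2}$ gives (2) with $\lambda=\frac12$ and speed $1/(4C_{1/2})$. This is an analytic Jeffrey learner: it follows the trajectories of $\mathrm{Hel}$, at a relative speed bounded above and away from zero on each. Since $C_{1/2}<1$ off the diagonal, its speed satisfies neither alternative of Lemma 13. ∎

**Proof of Corollary 7.** The product of a filter's matrices is a summary, so $\operatorname{mem}(n,T)\le|H|^2$ for every $T$. By Theorem 3, a learner captured on every $W$ is listed. The proof of Proposition 2 gives the converse. ∎

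**Proof of Theorem 8.** For unlisted learners, use Theorem 3 with $\kappa$ the identity. For listed learners and $n\ge3$, we find arbitrarily many independent members of the Lie algebra of the extension, and apply Lemma 14(b).

First suppose $\lambda\ne0$. Take $W=\{1,2\}$ with $n-2$ test worlds, and fix $\pi\in\Delta_W$. For $i=1,2$, observe $\pi$ as the distribution of the variable that merges all test worlds into world $i$. The resulting field is smooth in $\varepsilon$. At $\varepsilon=0$, projected to one test world, it is $X_\pi+\psi_i(p,\pi)\partial_u$.

The difference of these two fields is $g(p)\partial_u$, where $g=\psi_1-\psi_2$. This function vanishes exactly at $\pi$, so it is not constant. Also, $Y_{\pi,1}-Y_{\pi,0}$ is a nonzero multiple of $a(p,\pi)e^{-\lambda u}\partial_u$. Repeated brackets with $g\,\partial_u$ give
$$(-\lambda g)^j\,a\,e^{-\lambda u}\,\partial_u,\qquad j\ge0.$$
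These are independent. As before, any finite number of the corresponding fields remain independent for small $\varepsilon>0$.

For $\mathrm{Pool}_0$, use the coordinates $u_i=\log(p_i/p_n)$ for $i<n$. Then $X_\pi=\sum_{i<n}(\log(\pi_i/\pi_n)-u_i)\,\partial_i$, so $\partial_1$ is a difference of two such fields. Observing that $\{1,\dots,n-1\}$ has probability $\frac12$ gives the field $-\ell\sum_{i<n}\partial_i$, where $\ell=\log\sum_{i<n}e^{u_i}$.

Its repeated brackets with $\partial_1$ have coefficients $-\partial_1^j\ell$. For $j\ge1$, this is a polynomial of degree exactly $j$ in $\sigma=e^{u_1-\ell}$, because $\partial_1\ell=\sigma$ and $\partial_1\sigma=\sigma(1-\sigma)$. Since $n\ge3$, $\sigma$ is not constant, and the brackets are independent.

Finally, a filter would bound the memory by $|H|^2$ for every $T$, so none exists. ∎
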